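# Slow Superlinear Convergence of Sparse Quasi-Newton Update Methods

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The sparse quasi-Newton method MCQN takes its step after a matrix completion, while its variant NMCQN takes it after the secant update. We ask whether the completion can keep cancelling the secant correction throughout an infinite run on a fixed problem, and whether the order used by NMCQN prevents this. We treat the BFGS and DFP formulas with unit steps, near a minimizer where the Hessian is positive definite and Lipschitz continuous. Suppose that the chordal sparsity graph has a component of diameter $m\ge2$. Then, for every objective with this pattern, MCQN has special starting data, arbitrarily close to the solution and its inverse Hessian, whose error ratios are asymptotic to $c\,k^{-m/(2m-2)}$. The same holds for NMCQN, with $m=n-3$, if the pattern is tridiagonal of order $n\ge5$ and the Hessian at the minimizer is diagonal. On each of these problems, the exponent $1/2$ in the standard bound $(C/k)^{k/2}$ can be raised by at most $1/(2m-2)$.

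**KEYWORDS:** Lower bounds, Matrix completion, Quasi-Newton methods, Secant condition, Sparsity, Superlinear convergence.

## 1. Introduction

We study the problem

$$\min_{x\in R^n} f(x) \tag{1}$$

when the Hessian of $f$ has a known sparsity pattern. The MCQN method of Yamashita (2008) makes an ordinary quasi-Newton update, keeps the entries in the pattern, and fills in the others by maximizing the determinant. Its local superlinear convergence was proved by Yamashita (2008) for DFP and extended to Broyden's family by Dai and Yamashita (2014). The completed matrix usually violates the secant condition. Cheng, Dai and Diao (2012) therefore exchanged the two operations, obtaining the method NMCQN.

These results do not say how much of the secant information the completion can destroy in the long run. For dense updates, Rodomanov and Nesterov (2021) and Jin and Mokhtari (2023) proved error bounds of the form $(C/k)^{k/2}$. The usual potential argument gives the same form for both sparse methods. In the other direction, Yuan (1984) and Liu, Li and Wen (2026) designed nonquadratic objectives on which dense methods with exact line searches have Q-order close to, or equal to, one. We know of no earlier lower bound near $(C/k)^{k/2}$ that holds along a single infinite run on a prescribed objective.

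In this paper, we construct such runs. For MCQN they exist for every objective, including quadratics, whenever the graph has a component of diameter $m\ge2$. Their errors are

$$\|x_k-x_*\|=(c+o(1))^k\,(k!)^{-\frac12-\frac1{2m-2}},\qquad c>0 \tag{2}$$

(see Section 3). Satisfying the secant condition does not remove the effect. NMCQN has runs obeying (2), with $m=n-3$, on tridiagonal problems with $n\ge5$ whose Hessian at $x_*$ is diagonal (see Section 4). The starting data are specially chosen, and we make no claim about typical runs.

We separate the small eigenvalues of the error matrix from the large ones. This idea comes from the proof by Ge and Powell (1983) that dense quasi-Newton matrices converge. We also use the standard expansion of a Schur complement in walks, and a Lyapunov–Perron fixed point argument.

## 2. The two MCQN methods

Let $F$ be a symmetric set of index pairs that contains the diagonal and has a chordal graph. Let $\mathbb S_F$ be the space of symmetric matrices vanishing outside $F$. For $H\succ0$, the maximum-determinant completion $\mathcal C(H)$ is the unique positive definite matrix that agrees with $H$ on $F$ and has its inverse in $\mathbb S_F$ (Grone *et al.*, 1984). It is analytic in $H$ by the inverse function theorem.

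**Algorithm 2.1**

Step 1. Take $x_0$ and $H_0=H_0^S\succ0$ with $H_0^{-1}\in\mathbb S_F$. For $k=0,1,\dots$, repeat Steps 2 and 3 while $\nabla f(x_k)\ne0$.

Step 2. Put $x_{k+1}=x_k-H_k^S\nabla f(x_k)$ for MCQN, or $x_{k+1}=x_k-H_k\nabla f(x_k)$ for NMCQN.

Step 3. Let $H_{k+1}$ be the BFGS or DFP update of $H_k^S$ with $s_k=x_{k+1}-x_k$ and $y_k=\nabla f(x_{k+1})-\nabla f(x_k)$. Put $H_{k+1}^S=\mathcal C(H_{k+1})$.

All our results hold for either formula.

The following heuristic guides the proofs. Suppose that the error in the Hessian approximation nearly annihilates two coordinate vectors at distance $m$ in the graph, and has entries of size $r$ on the edges between them. The two coordinates are then coupled with strength $r^m$, which is the error ratio. The secant update corrects this coupling, but almost entirely outside $F$. After completion the edge entries have moved by only $r^{2m-1}$. This suggests $r\asymp k^{-1/(2m-2)}$.

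## 3. Convergence analysis

**Assumption 3.1** The Hessian of $f$ exists and is Lipschitz continuous near $x_*=0$. Moreover, $\nabla f(0)=0$, and $G=\nabla^2f(0)$ is positive definite and lies in $\mathbb S_F$.

Write $\rho_k=\|x_{k+1}\|_G/\|x_k\|_G$, where $\|x\|_G^2=x^TGx$. The *rate exponent* of a method on $f$ is the supremum of the $\gamma$ such that every run started in some neighbourhood of $(0,G^{-1})$ has $\|x_k\|=O((k!)^{-\gamma})$.

We first record the upper bound. Its proof is the potential argument of Byrd and Nocedal (1989) and Yamashita (2008).

**Lemma 3.1** Under Assumption 3.1, every run of either method started sufficiently near $(0,G^{-1})$ has $\sum\rho_k^2<\infty$. Hence $\|x_k\|_G\le(C/k)^{k/2}\|x_0\|_G$ for some $C$, and the rate exponent is at least $1/2$.

**Proof.** Change variables so that $G=I$, and let $\psi(H)=\operatorname{tr}H-\ln\det H$. Completion preserves the trace, because $G\in\mathbb S_F$, and so it does not increase $\psi$.

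Suppose that $y=s$ is a unit vector, and put $h=(H-I)s$. BFGS and DFP lower $\psi$ by

$$s^THs-1+\ln s^TH^{-1}s\qquad\text{and}\qquad \frac{\|Hs\|^2}{s^THs}-1-\ln s^THs,$$

respectively. Both equal $\|h\|^2-\frac12(s^Th)^2+O(\|H-I\|\|h\|^2)$.

Put $\delta_k=\|(H_k^S-I)s_k\|/\|s_k\|$. While $(x_k,H_k)$ is near $(0,I)$, we therefore have $\rho_k\le\frac12$ and

$$\psi(H_{k+1})\le\psi(H_k)-\tfrac14\delta_k^2+O(\|x_k\|).$$

By induction the run stays near $(0,I)$, and $\sum\delta_k^2<\infty$. For MCQN, $\rho_k=O(\delta_k+\|x_k\|)$. For NMCQN we must add

$$\|H_k-H_k^S\|=O(\|H_k-H_{k-1}^S\|)=O(\delta_{k-1}+\|x_{k-1}\|).$$

Thus $\sum\rho_k^2<\infty$, and the arithmetic–geometric mean inequality finishes the proof. □

For the lower bounds, we use two sets of vertices $L$ and $R$. Their unique closest pair $i_L\in L$, $i_R\in R$ is at distance $m\ge2$. Both methods are invariant under diagonal scaling, so we assume $G_{ii}=1$. There are two cases.

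**(M)** $L=\{i_L\}$ and $R=\{i_R\}$, and both vertices are simplicial, that is, their neighbourhoods are cliques. We put $\ell=m-1$.

**(N)** $F$ is tridiagonal, $G=I$, $L=\{1,2\}$, $R=\{n-1,n\}$ and $m=n-3$. We put $\ell=m$.

Let $K=L\cup R$, with complement $J$. Fix $\varepsilon>0$ and put $\bar B=G+\varepsilon\sum_{i\in J}e_ie_i^T$. Constants below may depend on $\varepsilon$. For $B\in\mathbb S_F$ near $\bar B$, define

$$E=B-G,\qquad Y=\begin{pmatrix}I\\-E_{JJ}^{-1}E_{JK}\end{pmatrix},\qquad S^0=Y^TEY.$$

Let $\Pi$ be the spectral projector of $B^{-1}E$ for its $|K|$ eigenvalues near zero. Put $\Gamma=(\Pi Y)^TB\,\Pi Y$ and $W=\Pi Y\Gamma^{-1/2}$. Let $Z$ have $W$ as its $K$-columns. Its $J$-columns are obtained by orthonormalizing the vectors $(I-\Pi)e_i$, $i\in J$, in the same way. Then $Z$ is analytic in $B$, and

$$Z^TBZ=I,\qquad \mathcal E:=Z^TEZ=S\oplus\Lambda,$$

where $S$ is indexed by $K$ and $\Lambda$ has a bounded inverse. We call $Z^{-1}x$ the *coordinates* of $x$. The value $\bar Z$ at $\bar B$ satisfies $\bar Ze_i=e_i$ for $i\in K$.

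Let $\operatorname{bd}$ extract the $L\times L$ and $R\times R$ blocks of a matrix, and put $A=\operatorname{bd}S$. Give $\mathbb S_F$ the inner product $\langle X,X'\rangle=\operatorname{tr}(\bar B^{-1}X\bar B^{-1}X')$. Let $p$ be the orthogonal projection of $B-\bar B$ onto

$$\mathbb T=\{X\in\mathbb S_F:X_{KK}=0\}.$$

The derivative of $A$ at $\bar B$ is $X\mapsto X_{KK}$, so $(A,p)$ is a local chart for $B$. Finally, define

$$q(X)=(-\varepsilon)^{1-m}\sum_{\pi}\ \prod_{\{i,j\}\in\pi}X_{ij},$$

where $\pi$ runs over the shortest paths from $i_L$ to $i_R$.

**Lemma 3.2** Suppose that $p=O(r)$ and $A=O(r^m)$ as $r\to0$. Then

$$S_{LR}=q(p)\,e_{i_L}e_{i_R}^T+O(r^{m+1}). \tag{3}$$

Let $\Delta=O(r^m)$ be symmetric. Write $\Delta_*$ for its $(i_L,i_R)$ entry, and $\Delta'$ for $\Delta$ with its $L\times R$ and $R\times L$ blocks set to zero. Put

$$B^+=\mathcal C(B^{-1}+Z\Delta Z^T)^{-1},\qquad d=Z^T(B^+-B)Z,\qquad \mu=\|\Delta'\|+r^{2m-1}.$$

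Then $d=O(\mu)$. For unit $X\in\mathbb T$, and for all unit $X\in\mathbb S_F$ in case (N),

$$\langle B^+-B,X\rangle=-\operatorname{tr}(\Delta'\bar Z^TX\bar Z)-2\Delta_*\,Dq(p)[X]+O(r\mu). \tag{4}$$

Moreover,

$$A^+=A-\operatorname{bd}\Delta+O(r\mu+r^{m+\ell}). \tag{5}$$

If the coordinates of a vector have $K$-part $u=O(1)$ and $J$-part $b=O(r^m)$, then its coordinates at $B^+$ satisfy

$$u^+=u+O(\mu),\qquad \Lambda^+b^+=\Lambda b+d_{JK}u+O(r^m\mu). \tag{6}$$

**Proof.** We have $B-\bar B=p+O(r^2)$. Expand $E_{JJ}^{-1}$ in a Neumann series about $\varepsilon^{-1}I$. Its terms correspond to walks, so $Y_{ij}=O(r^{\operatorname{dist}(i,j)})$. For the same reason, the Taylor series of $S^0_{LR}$ begins with $q(B-\bar B)e_{i_L}e_{i_R}^T$. Since $DS^0[X]=Y^TXY$, the column blocks of $Y$ satisfy

$$Y_L^TXY_R=Dq(p)[X]\,e_{i_L}e_{i_R}^T+O(r^m) \tag{7}$$

for bounded $X\in\mathbb S_F$.

The matrix $EY$ has $K$-rows $S^0$ and zero $J$-rows. Hence $(I-\Pi)Y=O(\|S^0\|)$, and

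$$\Gamma=Y^TBY+O(\|S^0\|^2)=I+O(r),\qquad S=\Gamma^{-1/2}S^0\Gamma^{-1/2}+O(\|S^0\|^2).$$

Thus $S-S^0=O(r\|S^0\|)$, which gives $S^0=O(r^m)$. By (7), the $L\times R$ block of $\Gamma$, and hence of $\Gamma^{-1/2}$, is $O(r^{m-1})$. In case (N) it is $O(r^m)$, because $Y^TBY=Y^TY+S^0$. This proves (3). It also gives

$$W_L=Y_L(I+O(r))+Y_R\,O(r^\ell)+O(r^m),$$

and likewise for $W_R$. Therefore $W_L^TXW_R=O(r^{m-1})$. Furthermore, (7) holds with $W$ in place of $Y$ in case (N). It does so in case (M) if $X\in\mathbb T$, since then $Y^TXY=O(r)$.

The definition of $\mathcal C$ says that $(I+d)^{-1}-I-\Delta$ is Frobenius-orthogonal to $Z^T\mathbb S_FZ$, a space containing $d$. So

$$\operatorname{tr}(d\,Z^TXZ)=-\operatorname{tr}(\Delta Z^TXZ)+O(r^{2m})$$

for unit $X\in\mathbb S_F$. Together with the preceding estimates, this gives $d=O(\mu)$ and (4).

If a symmetric $X'$ is supported on the $L\times L$ and $R\times R$ blocks, then in both cases $X=\bar BX'\bar B$ lies in $\mathbb S_F$, and $\bar Z^TX\bar Z=X'$. Testing with these $X$ gives $\operatorname{bd}d=-\operatorname{bd}\Delta+O(r\mu+r^{m+\ell})$.

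Finally, write $Z^+=Z(I+\Omega)$, where $\Omega=O(\mu)$. Then $\mathcal E^+=(I+\Omega)^T(\mathcal E+d)(I+\Omega)$. Its $K\times K$ block is $S+d_{KK}+O(r^m\mu)$, which proves (5). Applying it to $(I+\Omega)^{-1}(u+b)$ proves (6). □

The matrix $\Delta$ will be the secant correction. In coordinates, the completed matrix is $I$ and $G$ is $I-\mathcal E$. Suppose that the iterate and the step both have size of order $\sigma$. Scale the step to a unit vector $s$, and put $h=\mathcal Es$. The scaled gradient difference is $s-h+O(\sigma)$. Substitution in either update formula gives

$$\Delta=sh^T+hs^T-(s^Th)ss^T+O(\|h\|^2+\sigma). \tag{8}$$

Both corrections are built from the step and the gradient difference. So for bounded $x$ we also have, with scalar coefficients,

$$\Delta x=O(\|h\|)\,s+\big(s^Tx+O(\|h\|)\big)h+O(\sigma). \tag{9}$$

The next lemma turns approximate recurrences into exact infinite runs.

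**Lemma 3.3** Let $m\ge2$, $\ell\in\{m-1,m\}$, $C_0>0$ and $r_j=j^{-1/(2m-2)}$. Let $\mathcal L$ be a real matrix with no eigenvalue of modulus one. Let $\mathcal R$ be a subspace whose sum with the stable subspace of $\mathcal L$ is the whole space. Let $V$ be a $C^2$ vector field near $0$ with $V(0)=0$.

Consider unknowns $(w_j,\eta_j)_{j\ge j_0}$ and a parameter $\varpi=(\varpi^w,\varpi^\eta)$ with $\varpi^w\in\mathcal R$. For all small $\delta$, and all $j_0$ large in terms of $\delta$, there is a product $\mathcal X$ of closed balls about zero for these unknowns with the following properties. The radius for $\varpi$ is $\delta$. The other radii are at most $2\delta$ and tend to zero.

Let $\mathcal Z$ be any countable product of closed Euclidean balls, and let $\Theta:\mathcal X\times\mathcal Z\to\mathcal Z$ be continuous. Let $\Xi,\Xi_j,\Xi'_j$ be continuous on $\mathcal X\times\mathcal Z$, with

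$$\begin{gathered}\|\Xi\|\le C_0\delta^{3/2},\qquad \|\Xi_j\|\le C_0\big((\delta+r_j)\|w_j\|+r_j^\ell\big),\\ \|\Xi_j'\|\le C_0\big(r_j^{2m-1}+r_j^{2m-1-\ell}\|w_j\|+r_j^{m-\ell}\|w_j\|^2\big).\end{gathered}$$

Then there is a point whose $\mathcal Z$-component equals the value of $\Theta$, and at which

$$(w_{j_0},\eta_{j_0})=\varpi+\Xi,\qquad w_{j+1}=\mathcal Lw_j+\Xi_j,\qquad \eta_{j+1}=\eta_j+V(\eta_j)/j+\Xi_j'. \tag{10}$$

**Proof.** Choose $\theta\in(0,1)$ larger than the moduli of the stable eigenvalues. Choose $0<a<1/(4m-4)$ so that no eigenvalue of $V'=DV(0)$ has real part $-a$. For $w_j$ and $\eta_j$ take the radii

$$\omega_j=\delta\theta^{j-j_0}+r_j^{\ell-1/4},\qquad \omega_j'=\delta\theta^{j-j_0}+j^{-a}.$$

The constants in this proof do not depend on $\delta$. For large $j_0$,

$$\Xi_j=O(\delta\omega_j),\qquad \Xi'_j=O\big(\delta^2\theta^{j-j_0}+r_j^{1/2}/j\big),\qquad U_j:=\sum_{i\ge j}\Xi_i'=O(\delta\omega_j').$$

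We define a map on $\mathcal X\times\mathcal Z$, evaluating all these terms at the given point.

First solve $\hat w_{j+1}=\mathcal L\hat w_j+\Xi_j$, summing the stable part forward from $j_0$ and the unstable part backward from infinity. This gives $\hat w_j=O(\delta\omega_j)$. By a fixed linear rule, write $\hat w_{j_0}-\Xi^w=\varpi^w-w^s$ with $\varpi^w\in\mathcal R$ and $w^s$ stable. Both are $O(\delta^{3/2})$. This defines the new $\varpi^w$. The new $w_j$ is $\hat w_j+\mathcal L^{j-j_0}w^s=O(\delta^{1/2}\omega_j)$.

Next solve

$$\hat\eta_{j+1}=(I+V'/j)\hat\eta_j+h_j/j,\qquad h_j=V(\eta_j)-V'\eta_j-V'U_j=O(\delta\omega'_j).$$

Sum forward for the eigenvalues with real part below $-a$, and backward for the others. For some $a'>0$ this gives

$$\|\hat\eta_j\|\le O(1)\sum_{i\ge j_0}(i/j)^a\min(i/j,\,j/i)^{a'}\,\|h_i\|/i=O(\delta j^{-a}).$$

The new $\eta_j$ is $\hat\eta_j-U_j$, and the new $\varpi^\eta$ is $\hat\eta_{j_0}-U_{j_0}-\Xi^\eta=O(\delta^{3/2})$. On $\mathcal Z$ use $\Theta$.

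For small $\delta$, this maps the compact convex set $\mathcal X\times\mathcal Z$ into itself. Each series converges uniformly, so the map is continuous in the product topology. The Schauder–Tychonoff theorem gives a fixed point, and it satisfies (10). □

We can now prove the result for MCQN.

**Theorem 3.1** Let Assumption 3.1 hold, and let the graph of $F$ have a component of diameter $m\ge2$. Every neighbourhood of $(0,G^{-1})$ contains starting data for Algorithm 2.1 from which MCQN has an infinite run with

$$\rho_k\sim c\,k^{-m/(2m-2)},\qquad c>0. \tag{11}$$

Its matrices converge to a limit different from $G^{-1}$. Consequently, the rate exponent of MCQN on $f$ lies between $\frac12$ and $\frac12+\frac1{2m-2}$.

**Proof.** In a connected chordal graph, the last vertex visited by lexicographic breadth-first search is simplicial (Rose *et al.*, 1976). It is also farthest from the starting vertex. Search from one end of a diameter, and then again from the vertex found. This gives simplicial vertices at distance $m$, so we are in case (M).

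The homogeneous polynomial $q$ takes positive values on $\mathbb T$. Maximizing it on the unit sphere and rescaling gives $\bar p\in\mathbb T$ with

$$q(\bar p)>0,\qquad \nabla(q^2)(\bar p)=\bar p/(2m-2).$$

At iteration $k$, put $j=j_0+k$ and $r=r_j$. Let $(e,e')=(e_{i_L},e_{i_R})$ for even $k$, and exchange the two for odd $k$. Describe $B=(H_k^S)^{-1}$ and $x_k$ by

$$p=r(\bar p+\eta),\quad \lambda=q(p),\quad A=\lambda(\alpha ee^T+\beta e'e'^T),\quad x_k=\sigma Z(e+\phi e'+z).$$

Here $w=(\alpha,\beta,\phi)$ and $\eta$ are small, and

$$z\in R^J,\qquad \|z\|\le r^{2m},\qquad 0\le\sigma\le r^{4m}. \tag{12}$$

The coordinates of $x_{k+1}/\sigma$ are $S(e+\phi e')+\Lambda z+O(\sigma)$. By (3), their $e'$-component is $t=\lambda(1+O(\|w\|+r))$. Up to $O(r^m(\|w\|^2+r\|w\|+r^m))$, their $e$-component is $\lambda(\alpha+\phi)$, and (8) gives

$$\operatorname{bd}\Delta=\lambda(\alpha ee^T+2\phi e'e'^T).$$

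Also $\Delta_*=\lambda(1+O(\|w\|+r))$, and the entries of $\Delta$ outside $K\times K$ are $O(r^{2m})$. Hence $\mu=O(r^m\|w\|+r^{2m-1})$. Lemma 3.2 now yields

$$w^+=(\beta-2\phi,\ 0,\ \alpha+\phi)+O(\|w\|^2+r\|w\|+r^{m-1}),$$

$$p^+=p-\nabla(q^2)(p)+O(r^{m+1}\|w\|+r^{2m}),$$

$$z^+=t^{-1}\Lambda z+O(r^m(\|w\|+r)),\qquad \sigma^+=\sigma t(1+O(\mu)). \tag{13}$$

The linear part of the first equation has eigenvalues $0$ and $(1\pm i\sqrt7)/2$, none of modulus one. Since $r_j/r_{j+1}=1+1/((2m-2)j)+O(j^{-2})$, the second equation becomes

$$\eta^+=\eta+V(\eta)/j+O(r^m\|w\|+r^{2m-1}),\qquad V(\eta)=\frac{\bar p+\eta}{2m-2}-\nabla(q^2)(\bar p+\eta).$$

Apply Lemma 3.3 with $\mathcal R$ the whole space, $\Xi=0$, and $\mathcal Z$ the product of the sets (12). Define $\Theta$ by

$$z_k\mapsto z_k+t\Lambda^{-1}(z_{k+1}-z_k^+),\qquad \sigma_{k+1}\mapsto\sigma_k^+,\qquad \sigma_0\mapsto r_{j_0}^{4m}. \tag{14}$$

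By (13), the new $z_k$ is $O(r^{2m}(\delta+r))$, so $\Theta$ maps into $\mathcal Z$. All the maps extend continuously to $\sigma=0$, since $\nabla f(\sigma x)/\sigma\to Gx$.

At the resulting point, each state is the successor of the previous one, and all $\sigma_k$ are positive. So it is an infinite run. Since $w,\eta\to0$, we have $B\to\bar B$ and $\rho_k\sim q(\bar p)r_j^m$, which is (11). Taking $\varepsilon$ small and then $j_0$ large puts the start in the given neighbourhood. Multiplying the ratios gives (2), and Lemma 3.1 supplies the other bound on the exponent. □

## 4. Analysis of the NMCQN method

The run above alternates between two directions. NMCQN cannot do this, because on a quadratic its secant condition gives $s_k^TGx_{k+2}=0$. We use a cycle of four directions instead.

Its linearization will be the following system, for $k\ge1$. The state is $(M,\alpha_k,\beta_k,\alpha_{k+1},\beta_{k+1})$. The matrix $M$ is symmetric, its indices are taken modulo 4, and $M_{ij}=0$ when $i-j$ is odd. One step is

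$$\begin{aligned}
&M^+_{kk}=0,&&M^+_{k+1,k+1}=M_{k+1,k+1}-2\alpha_k,\\
&M^+_{k,k+2}=-\alpha_k-\beta_k,&&M^+_{k+1,k-1}=M_{k+1,k-1}-\alpha_k-\beta_k,\\
&M^+_{k+2,k+2}=M_{k+2,k+2},&&M^+_{k-1,k-1}=M_{k-1,k-1}-2\beta_k,\\
&\alpha_{k+2}=M^+_{k+1,k-1}+\alpha_{k+1},\quad&&\beta_{k+2}=M^+_{k+1,k+1}+\alpha_{k+1}.
\end{aligned} \tag{15}$$

Let $\mathcal R_0$ consist of the states at $k=1$ in which $M_{00},M_{02},M_{22}$ are arbitrary and, for some $b_1,b_2$,

$$\alpha_1=\beta_1=b_1,\qquad M_{11}=M_{13}=M_{33}=b_2,\qquad \alpha_2=\beta_2=b_1+b_2.$$

**Lemma 4.1** The matrix of four steps of (15), starting at $k=1$, has no eigenvalue of modulus one. Its stable subspace and $\mathcal R_0$ together span the state space.

**Proof.** With indices measured from $k$, (15) is a fixed linear map. Eliminating $M$ gives

$$\begin{aligned}\alpha_{k+2}&=\alpha_{k+1}-\alpha_k-\beta_k-\alpha_{k-1}-\beta_{k-1}&&(k\ge2),\\ \beta_{k+2}&=\alpha_{k+1}-2\alpha_k-2\beta_{k-2}&&(k\ge4).\end{aligned}$$

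If the seven numbers $\alpha_2,\alpha_3,\alpha_4,\beta_2,\dots,\beta_5$ vanish, the state is therefore eventually zero. The nonzero eigenvalues of one step are the roots of

$$P(\zeta)=\zeta^7-\zeta^6+\zeta^5+2\zeta^4+\zeta^3-4\zeta^2+2\zeta+2,$$

with modes $\alpha_k=(\zeta+1)\zeta^k$ and $\beta_k=-(\zeta^3-\zeta^2+\zeta+1)\zeta^k$.

We have $P(\pm1)\ne0$. A nonreal root of modulus one would have a monic palindromic minimal polynomial of degree at least two. Modulo 2, however, $P=\zeta^3(\zeta+1)(\zeta^3+\zeta+1)$, which has no such divisor. This proves the first assertion.

On $\mathcal R_0$, (15) gives

$$\begin{gathered}\alpha_3=M_{02}-2b_1+\alpha_2,\qquad \beta_3=M_{22}-2b_1+\alpha_2,\qquad \alpha_4=-2b_1-2\alpha_2+\alpha_3,\\ \beta_4=b_2-2\alpha_2+\alpha_3,\qquad \beta_5=M_{00}-2b_1-2\alpha_3+\alpha_4.\end{gathered}$$

So the seven numbers fill the five-dimensional space on which $\alpha_2-\beta_2$ and $2\beta_4-\alpha_4-\alpha_3$ vanish. It remains to show that these two functionals are independent on the stable subspace.

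At $\zeta_0=0.849+0.518i$ we have $|\zeta_0|<0.995$, $|P(\zeta_0)|<0.004$ and $|P'(\zeta_0)|>10$. Some root $\zeta$ lies within $7|P(\zeta_0)/P'(\zeta_0)|<0.003$ of $\zeta_0$, and hence $|\zeta|<1$. On its mode, the ratio of the second functional to the first is

$$\frac{\zeta(\zeta^2-1)}{\zeta^3-\zeta^2+2\zeta+2}-2\zeta^2.$$

The first term has modulus below $0.4$, while $\operatorname{Im}(2\zeta^2)>1.7$. So the ratio is not real, and the functionals are independent on the real and imaginary parts of this mode. □

**Theorem 4.1** Let Assumption 3.1 hold, let $F$ be tridiagonal with $n\ge5$, and let $G$ be diagonal. Every neighbourhood of $(0,G^{-1})$ contains starting data for Algorithm 2.1 from which NMCQN has an infinite run satisfying (11) with $m=n-3$. Its matrices converge to a limit different from $G^{-1}$. Consequently, the rate exponent of NMCQN on $f$ lies between $\frac12$ and $\frac12+\frac1{2n-8}$.

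**Proof.** We are in case (N), and $\bar Z=\bar B^{-1/2}$ is diagonal. Let $p_1,\dots,p_m$ be the entries of $\bar Zp\bar Z$ on the edges $(2,3),\dots,(n-2,n-1)$. Then $q=q(p)$ is a nonzero constant times $p_1\cdots p_m$. By (4), $d$ is tridiagonal up to $O(r\mu)$. On the $i$th of these edges,

$$d_{i+1,i+2}=-\Delta_{i+1,i+2}-\Delta_*q/p_i+O(r\mu), \tag{16}$$

and $p_i^+-p_i$ satisfies the same formula.

Put $\kappa_1=\kappa_m=3/2$, and $\kappa_i=2$ otherwise. Choose $\bar p\in\mathbb T$ with zero diagonal, $q(\bar p)>0$ and

$$\bar p_i^{\,2}=(2m-2)\kappa_i\,q(\bar p)^2. \tag{17}$$

This is possible with $|\bar p_i|$ proportional to $\sqrt{\kappa_i}$, since $m\ge2$.

*The state.* For small $\phi=(\phi_0,\phi_1)$, put $c_i=\cos(\pi/4+\phi_i)$ and $c_{i+2}=\sin(\pi/4+\phi_i)$, $i=0,1$. Define the orthonormal vectors

$$a_0=c_0e_2+c_2e_1,\quad a_2=c_2e_2-c_0e_1,\quad a_1=c_1e_{n-1}+c_3e_n,\quad a_3=c_3e_{n-1}-c_1e_n,$$

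with indices modulo 4. Put $\lambda=q/2$, $M=A/\lambda$ and $T=2(e_2e_{n-1}^T+e_{n-1}e_2^T)$. By (3), $S/\lambda=M+T+O(r)$, with the error confined to the off-diagonal blocks. At $\phi=0$ we have $Ta_k=a_{k-1}+a_{k+1}$.

Cycle $j=j_0+i$ consists of iterations $4i+1,\dots,4i+4$, and in it $r=r_j$. The state at iteration $k\ge1$ consists of $B=(H_k^S)^{-1}$ and

$$x_k=\sigma Z(u+\lambda\Lambda^{-1}g),\qquad x_{k+1}=\sigma t\,Zx',\qquad x'=u'+\Lambda^{-1}(z+\lambda\chi g).$$

Here $g,z\in R^J$, $\chi=u^Tu'/u^Tu$, and

$$u=a_k+\alpha_ka_{k+1}+\beta_ka_{k-1},\qquad u'=a_{k+1}+\alpha_{k+1}a_{k+2}+\beta_{k+1}a_k.$$

We impose (12) and $0\le t\le q(\bar p)r^m$. Define $g_k^0=O(r^{m-1})$ by

$$\lambda g_k^0=-c_kc_{k-1}^2\,q^2\cdot\begin{cases}e_3/p_1,&k\text{ even},\\ e_{n-2}/p_m,&k\text{ odd}.\end{cases}$$

Writing $M$ in the basis $(a_i)$, set

$$w=(M,\alpha_k,\beta_k,\alpha_{k+1},\beta_{k+1},g-g_k^0),\qquad \eta=(p/r-\bar p,\ \phi).$$

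*One iteration.* Let $Q_u$ be the orthogonal projector onto $u^\perp$ in $R^K$. Up to $O(r^{2m})$, (8) gives

$$S-\Delta_{KK}=Q_uSQ_u,\qquad \Delta_{JK}=\lambda gu^T/u^Tu,\qquad \Delta_{JJ}=0.$$

Hence $\mu=O(r^m\|w\|+r^{2m-1})$ and $\Delta_*=qc_k^2+O(r^m(\|w\|+r))$.

The coordinates of $x_{k+2}/(\sigma t)$ are

$$x''=(\mathcal E-\Delta+\Delta\mathcal E)x'+O(\sigma).$$

Their $K$-part is $Q_uSQ_uu'+O(r^{2m})$. By (9), the term $\lambda\chi g$ cancels in their $J$-part, which is $z+O(r^{2m}(\|w\|+r))$. Let $t'$ be the length of the component of $x''$ in the block containing $a_{k+2}$. Then $t'=\lambda(1+O(\|w\|+\|\eta\|+r))$. By (6),

$$\lambda^+g^+=\lambda\chi g+z+d_{JK}u'+O(r^m\mu),\qquad z^+=t'^{-1}\Lambda z+O(r^m(\|w\|+r)). \tag{18}$$

Also $\sigma^+=\sigma t(1+O(\mu))$ and $t^+=t'(1+O(\mu))$.

Consider the edge joining $J$ to the block of $a_{k+1}$. The entry of $\Delta$ there is $O(r^m\|g\|\|w\|+r^{2m})$. So (16) and (18) give

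$$g^+=g^0_{k+1}+O(\|w\|^2+r\|w\|+r^m).$$

By (5), $M^+=\operatorname{bd}(Q_u(M+T)Q_u)+O(r\|w\|+r^m)$. To first order in $w$, the projector $Q_u$ fixes $a_{k+2}$ and satisfies

$$Q_ua_k=-\alpha_ka_{k+1}-\beta_ka_{k-1},\quad Q_ua_{k+1}=a_{k+1}-\alpha_ka_k,\quad Q_ua_{k-1}=a_{k-1}-\beta_ka_k.$$

At $\phi=0$, substitution in $M^+$ and $x''$ gives (15). The off-diagonal blocks of $S$ enter $M^+$, $\alpha_{k+2}$ and $\beta_{k+2}$ in these expressions only with a factor $O(\|w\|)$. Thus $w^+$ is given by (15), with last component zero, up to

$$O\big((\|w\|+\|\eta\|+r)\|w\|+r^m\big). \tag{19}$$

*The slow variables.* The angles need a finer estimate, which comes from the secant condition. It gives $s^T(I-\mathcal E)x''=O(\sigma)$. Let $u''$ be the $K$-part of $x''/t'$. The $J$-parts of $s$ and $x''/t'$ are $O(r^m)$, so

$$u^Tu''=u^TSu''+t\,u'^Tu''+O(r^{2m})=O(r^m\|w\|+r^{2m}).$$

Here we used that $u$ and $u''$ lie within $O(\|w\|+r^m)$ of one block, and $u'$ within $O(\|w\|)$ of the other. Hence $a_k^Tu''=O(\|w\|^2+r^m\|w\|+r^{2m})$. With (6), this gives

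$$\phi^+=\phi+O(\|w\|^2+r^m\|w\|+r^{2m-1}). \tag{20}$$

Now sum (16) over a cycle, using $\sum_{i=0}^3c_i^2=2$. The change in $p_i$ is

$$-\kappa_i(\phi)\,q^2/p_i+O(r^m\|w\|+r^{2m}), \tag{21}$$

where

$$\kappa_1(\phi)=2-c_0^2c_3^2-c_2^2c_1^2,\qquad \kappa_m(\phi)=2-c_1^2c_0^2-c_3^2c_2^2,$$

and $\kappa_i(\phi)=2$ otherwise. The subtracted terms come from $g_k^0$. Note that $\kappa_i(0)=\kappa_i$. The diagonal of $p$ changes by $O(r\mu)$ in each iteration.

Divide by $r_{j+1}$ as in Theorem 3.1. By (19)–(21), one cycle has the form (10) with $\ell=m$. The angle components of $V$ vanish identically, and $V(0)=0$ by (17). Lemma 4.1 verifies the hypotheses on $\mathcal L$, with $\mathcal R=\mathcal R_0\times\{0\}$.

*The first iteration.* We must reach these states from a start with $H_0=H_0^S$. Let $\nu=\sqrt\delta$. The parameter $\varpi$ prescribes $p$, together with $\phi$, $b_1$, $b_2$ and the $L\times L$ block $M_L$. The last four are $O(\nu^2)$. Take the small angle $\vartheta$ with $\sin\vartheta=\sqrt2\,b_1/\nu$, and put

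$$v=\sin\vartheta\,e_{n-1}+\cos\vartheta\,e_n,\qquad v'=\cos\vartheta\,e_{n-1}-\sin\vartheta\,e_n,\qquad u_0=\nu a_0+v.$$

For a scalar $\tau$, define

$$\begin{gathered}D=(a_2^TTv')a_2v'^T-\nu M_La_0v^T,\\ N=M_L+2b_2v'v'^T+\nu^2(a_0^TM_La_0)vv^T+D+D^T,\\ \hat h=\nu^{-1}(a_0^TTv')v'+Tv+\nu M_La_0+\tau(\nu^{-1}v-a_0),\\ \hat S=N+u_0\hat h^T+\hat hu_0^T.\end{gathered}$$

Multiplying out shows that $\hat S-T$ is block diagonal and that $Nu_0=0$. Hence $Q_{u_0}\hat SQ_{u_0}=N$.

For bounded $\tau$, the $L$-part of $\nu\hat Su_0$ is $\nu Tv+O(\nu^3)$. Its $R$-part is

$$(1+\nu^2)(a_0^TTv')v'+(2\tau+O(\nu^3))v,$$

with the error independent of $\tau$. There is a unique $\tau=O(1)$ making this a multiple $\kappa a_1$, and $\kappa=2+O(\nu)$. For $u_1=\nu\hat Su_0/\kappa$ we obtain

$$\begin{aligned}u_1&=a_1+b_1(a_0+a_2)+O(\nu^3),\\ Nu_1&=(1+O(\nu))\,a_2+(b_1+b_2)(a_1+a_3)+O(\nu^3),\\ \operatorname{bd}N&=M_L+b_2(a_1+a_3)(a_1+a_3)^T+O(\nu^3).\end{aligned} \tag{22}$$

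With $r=r_{j_0}$, let $H_0^{-1}$ have chart values $(\lambda(\hat S-T),p)$. Take

$$x_0=r^{4m}Z\big(u_0+\lambda\kappa\nu^{-1}\Lambda^{-2}z_0\big),\qquad \|z_0\|\le r^{2m}.$$

We write $O_\delta$ when constants may depend on $\delta$. In this iteration, the entries of $\Delta$ outside $K\times K$ are $O_\delta(r^{2m})$. So $\mu=O_\delta(r^m)$ and, by (16), $d_{JK}=O_\delta(r^{m+1})$.

By Lemma 3.2, (8) and (9), the state at $k=1$ has directions $u_1$ and $Nu_1$, matrix $M=\operatorname{bd}N$, vector $g=0$ and unchanged $p/r$, all up to $O_\delta(r)$. Moreover, $t'=\lambda(1+O(\nu)+O_\delta(r))$, $\sigma^+=O_\delta(r^{5m})$ and $z_0^+=t'^{-1}\Lambda z_0+O_\delta(r^{m+1})$. For large $j_0$, (22) therefore gives

$$(w_{j_0},\eta_{j_0})=\varpi+O(\delta^{3/2}),$$

with a constant independent of $\delta$.

*Conclusion.* Let $\mathcal Z$ carry $z_0$ and $(z_k,\sigma_k,t_k)_{k\ge1}$. Within a cycle, compute $w$ and $\eta$ successively, reading $z_k,\sigma_k,t_k$ from $\mathcal Z$. Define $\Theta$ as in (14), with $t'$ in place of $t$, and add $t_{k+1}\mapsto t_k^+$. It is continuous, as before. It maps into $\mathcal Z$ by (18), the estimates for the first iteration, and $\lambda=\frac12q(\bar p)r^m(1+O(\delta))$.

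Lemma 3.3 now gives an infinite run of NMCQN with $w,\eta\to0$. Along it, $H_k\to\bar B^{-1}$ and $\rho_k\sim\frac12q(\bar p)r_j^m$, where $j\sim k/4$. The remaining assertions follow as in Theorem 3.1. □

Only the Hessian at the solution must be diagonal. For example, the theorem applies to $f(x)=\frac12\|x\|^2+\sum_i(x_i-x_{i+1})^4$, whose Hessian uses the whole tridiagonal pattern.

## 5. Conclusions and discussion

Matrix completion can cancel almost all of the secant correction for ever, even on a fixed quadratic. For MCQN, the diameter of the graph determines the rate exponent of every objective to within $1/(2m-2)$. On Problem I of Cheng *et al.* (2012) with $n=1000$, for instance, the exponent lies between $0.5$ and $0.5006$. NMCQN obeys nearly the same bounds on the problems of Theorem 4.1.

The runs of Theorem 4.1 also show that relation (35) of Cheng *et al.* (2012), which asserts $H_k\to G^{-1}$, can fail from arbitrarily good starts. Their conclusion of superlinear convergence remains valid under Assumption 3.1, by Lemma 3.1.

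We have not determined the exact exponent within these intervals. We also do not know whether Theorem 4.1 extends to all tridiagonal $G$, or what the rate is for almost every start.
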